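\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\vol}{vol}

\title{Tight Regret for Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual pricing, in which a seller posts prices for $T$ adversarially chosen items and sees only whether each one sells. For valuations that are linear in $d$ features, the best known regret is $O(d \log\log T + d \log d)$. It has been open whether the second term, which is the larger one for all $T < 2^d$, is necessary. We give a polynomial-time algorithm with regret $O(d \log\log (T/d))$, which is optimal for all $T \ge 4d$. More generally, for every convex set of linear valuations with values bounded away from zero, we determine the minimax regret up to a constant factor and an additive $O(d)$: it is the sum of the fat-shattering dimensions at the scales $\frac12, \frac14, \frac1{16}, \frac1{256}, \ldots$, down to $d/T$. In the special case of the Euclidean ball, the minimax regret is $\Theta(T^{2/3})$ up to $T = d^{3/2}$ and $\Theta(d \log (\log T / \log d))$ from then on. We also extend the characterization to convex classes of infinite dimension, at the cost of a polynomial change in the horizon.
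\end{abstract}

\section{Introduction}

Learning a buyer's valuation from purchase decisions is a basic problem in online learning with binary feedback. Its difficulty comes from an asymmetry: a price that is slightly too low loses little, while a price that is slightly too high loses the sale. For $T$ copies of one item, Kleinberg and Leighton~\cite{KL03} showed that the optimal loss of revenue is $\Theta(\log\log T)$. In advertising and online marketplaces, however, items are described by features and rarely repeat. This has led to the study of \emph{contextual pricing}, that is, contextual search with the pricing loss~\cite{ARS14, CLP20, LPV18, PS18, LPS21}.

When values are linear in $d$ features, the regret has been reduced from $O(d^2 \log T)$~\cite{CLP20} to $O(d \log (dT))$~\cite{LPV18} and $O(d^4 \log\log (dT))$~\cite{PS18}, and then to $O(d \log\log T + d \log d)$ by Liu, Paes Leme, and Schneider~\cite{LPS21}. To our knowledge, this last bound is the state of the art. The known lower bound consists of $d$ copies of the one-item problem and is $\Omega(d \log\log (T/d))$. Hence, when $T$ is polynomial in $d$, the optimal regret is only known to lie between $d \log\log d$ and $d \log d$. In this paper we close this gap, and we also determine how the regret depends on the set of possible valuations.

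We begin with the model. Let $\cX$ be a set of \emph{contexts}, and let $\cF$ be a known class of \emph{valuations} $f : \cX \to [-1, 1]$. The buyer has a fixed, unknown $f \in \cF$. In round $t \in [T] := \{1, \ldots, T\}$, the seller sees $x_t \in \cX$ and posts a price $p_t \in \R$. She then learns whether the item is sold, which happens if and only if $p_t \le u_t := f(x_t)$. Her \emph{loss} is
\[
\ell_t := u_t - p_t \cdot \mathbf{1}[p_t \le u_t],
\]
and her \emph{regret} is $\sum_{t} \ell_t$.\footnote{As in~\cite{LPS21}, we allow negative values and prices so that norm balls are covered. If values are nonnegative, a negative price can be replaced by $0$, which gives the same feedback and a smaller loss. Our lower bounds use positive values only.} The \emph{minimax regret} $R_T(\cF)$ is the infimum, over randomized sellers, of the worst expected regret over $f$ and $x_1, \ldots, x_T$. All our upper bounds are attained by deterministic sellers, so they also hold when the contexts are chosen adaptively.

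We call $\cF$ a \emph{linear class in dimension $d$} if $\cX \subseteq \R^d$ and $\cF = \{x \mapsto \ip{x}{v} : v \in K\}$ for a nonempty compact convex set $K \subseteq \R^d$. Throughout, $\log$ is to base $2$, $z_+ := \max\{z, 0\}$, and the constants hidden by $O$, $\Omega$, and $\Theta$ are universal.

\subsection{Our Results}

Let $\fat_{\cF}(\gamma)$ be the fat-shattering dimension of $\cF$ at scale $\gamma$ (see Section~\ref{sec:background}). Our bounds are in terms of
\[
\Gamma_{\cF}(\tau) := \sum_{k \ge 0 \,:\, 1/\gamma_k \le \tau} \fat_{\cF}(\gamma_k), \qquad \text{where } \gamma_k := 2^{-2^k}.
\]

\paragraph{Linear Classes.}
Our main results are upper and lower bounds that hold for every linear class. Each term of $\Gamma_{\cF}$ is then at most $d$, so $\Gamma_{\cF}(\tau) \le d (1 + \log\log \tau)$ for $\tau \ge 2$.

\begin{theorem}[Upper Bound for Linear Classes] \label{thm:upper}
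For every linear class $\cF$ in dimension $d$ and every $T$, there is a deterministic seller with regret $O(d + \Gamma_{\cF}(T/d))$. In particular, the regret is $O(d \log\log (T/d))$ when $T \ge 4d$.

Suppose further that we are given a point of $K$ and a membership oracle for $K - K$, and that $K - K$ lies between Euclidean balls of known radii $r \le r'$. Then a randomized seller achieves the same expected regret in time $\mathrm{poly}(d, T, \log (r'/r))$.
\end{theorem}

\begin{theorem}[Lower Bound for Linear Classes] \label{thm:lower}
For every linear class $\cF$ in dimension $d$ with values in $[\beta, 1]$, where $\beta > 0$, and every $T$, we have $R_T(\cF) \ge \frac{\beta}{27} \cdot \Gamma_{\cF}(T/d)$.
\end{theorem}

The parameter $\beta$ is the least that a lost sale can cost. For constant $\beta$, the two theorems give $d + R_T(\cF) = \Theta(d + \Gamma_{\cF}(T/d))$. Although the problem is sequential, this characterization uses only the ordinary fat-shattering dimension from statistical learning.

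\paragraph{Norm Balls.}
The usual formulations take $K$ to be a Euclidean ball or a cube, and $\cX$ to be the dual ball. For these, and for every $\ell_\alpha$ ball between them, we obtain the rate at all horizons.

\begin{theorem} \label{thm:balls}
Let $\alpha \in [2, \infty]$, $1/\alpha + 1/\alpha' = 1$, and $d \ge 2$. If $K$ and $\cX$ are the unit balls of $\ell_\alpha^d$ and $\ell_{\alpha'}^d$, then
\[
R_T(\cF) =
\begin{cases}
\Theta\big(T^{\alpha/(\alpha+1)}\big) & \text{if } T \le d^{1 + 1/\alpha}, \\[1mm]
\Theta\Big(d \log \Big(2 + \dfrac{\log (T/d)}{\log (2 d^{1/\alpha})}\Big)\Big) & \text{if } T \ge d^{1 + 1/\alpha},
\end{cases}
\]
where $\alpha/(\alpha+1)$ is read as $1$ when $\alpha = \infty$.
\end{theorem}

For the cube and $T \ge 4d$, this is $\Theta(d \log\log (T/d))$. For the Euclidean ball and $T \ge d^{3/2}$, it is $\Theta(d \log (\log T / \log d))$. The two formulations, for which \cite{LPS21} proves the same upper bound, therefore have different answers. At $T = d^{10}$, for example, they are $\Theta(d \log\log d)$ and $\Theta(d)$.

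\paragraph{General Convex Classes.}
Liu et al.~\cite{LPS21} bound the regret for the symmetric loss $|p_t - u_t|$ by the covering dimension of the class, and they show that no such bound holds for the pricing loss. We show that convexity is enough to restore a characterization, in any dimension.

\begin{theorem} \label{thm:general}
There is a universal constant $C$ such that $R_T(\cF) = O(1 + \Gamma_{\cF}(T^C))$ for every convex class $\cF$. If the values lie in $[\beta, 1]$, then also $R_T(\cF) = \Omega\big(\beta \cdot \min\{\sqrt{T}, \Gamma_{\cF}(\sqrt{T})\}\big)$.
\end{theorem}

For constant $\beta$ and large $T$, these bounds match whenever $\Gamma_{\cF}$ is finite, is not identically zero, and satisfies $\Gamma_{\cF}(\tau^2) = O(\Gamma_{\cF}(\tau))$. For classes whose regret is a power of $T$, they do not determine the exponent.

\paragraph{Organization.}
Section~\ref{sec:background} collects the tools that we use. Section~\ref{sec:linear} treats linear classes and proves Theorems~\ref{thm:upper}--\ref{thm:balls}, and Section~\ref{sec:general} proves Theorem~\ref{thm:general}. Further related work is in Section~\ref{sec:related}, and open questions are in Section~\ref{sec:conclusions}. Two auxiliary lemmas are proved in the Appendix.

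\section{Background on Shattering and Log-Concavity} \label{sec:background}

\begin{definition}[Fat-Shattering Dimension~\cite{KS94}]
Contexts $x_1, \ldots, x_m$ are \emph{$\gamma$-shattered} by $\cF$, with \emph{thresholds} $s_1, \ldots, s_m$, if for each $I \subseteq [m]$ some $f \in \cF$ has $f(x_i) \ge s_i + \gamma$ for $i \in I$ and $f(x_i) \le s_i$ for $i \notin I$. The supremum of such $m$ is $\fat_{\cF}(\gamma)$.
\end{definition}

This dimension is non-increasing in $\gamma$. For a linear class we also write $\fat_K$. For convex classes, shattering has the following well-known exact form.

\begin{observation} \label{obs:cube}
Suppose that a convex class $\cF$ $\gamma$-shatters $x_1, \ldots, x_m$ with thresholds $s_1, \ldots, s_m$. Then every $y \in \prod_i [s_i, s_i + \gamma]$ equals $(f(x_i))_{i \in [m]}$ for some $f \in \cF$. In particular, $m$ is at most the affine dimension of $\cF$.
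\end{observation}

\begin{proof}
Let $P \subseteq \R^m$ be the convex hull of the $2^m$ vectors that witness the shattering. If $y \notin P$, then some $c$ satisfies $\ip{c}{z} < \ip{c}{y}$ for all $z \in P$. The witness for $I = \{i : c_i \ge 0\}$ violates this.
\end{proof}

\begin{lemma}[Mendelson and Vershynin~{\cite[Theorem 1]{MV03}}] \label{lem:mv}
There are universal constants $C_0, c_0 > 0$ such that, for every class $\cF$ of functions bounded by $1$, every probability measure $\nu$, and every $\eps \in (0, 1)$, the class can be covered by at most $(2/\eps)^{C_0 \fat_{\cF}(c_0 \eps)}$ balls of radius $\eps$ in $L_2(\nu)$.
\end{lemma}

\paragraph{Log-Concave Distributions.}
A nonnegative function is \emph{log-concave} if its logarithm, which may equal $-\infty$, is concave. Marginals of log-concave functions are log-concave~\cite{Prekopa73}. As a result, a short interval of noticeable mass forces a light tail.

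\begin{lemma} \label{lem:tail}
Let $\theta$ have a log-concave density on an affine subspace of $\R^d$, and let $U = \ip{x}{\theta}$. Suppose that $\Pr[a - \Delta < U \le a] \ge \eta > 0$. Then $\E[e^{b (U - a)}] \le e^{2 b \Delta / \eta}$ for all $0 \le b \le \eta / (2\Delta)$.
\end{lemma}

\begin{proof}
The function $G(s) := \Pr[U > s]$ is a marginal of a log-concave function of $(s, \theta)$, so it is log-concave. Also, $G(a) \le G(a - \Delta) - \eta \le e^{-\eta} G(a - \Delta)$. Concavity of $\ln G$ gives $G(a + s) \le e^{-\eta s / \Delta}$ for all $s \ge 0$; this is trivial if $G(a) = 0$. Thus $U - a$ is stochastically dominated by an exponential variable of mean $\Delta/\eta$, and
$\E[e^{b(U - a)}] \le (1 - b\Delta/\eta)^{-1} \le e^{2b\Delta/\eta}$.
\end{proof}

The next fact is needed only for the running time.

\begin{fact}[e.g.,~\cite{LV06}] \label{fact:sampling}
Let $Q \subseteq \R^d$ be a convex body, given by a membership oracle, that lies between known concentric balls of radii $r \le r'$. Let $g : Q \to [-B, B]$ be concave, given by an evaluation oracle. Then one can sample from the density proportional to $e^{g}$, up to total variation distance $\eta$, in time $\mathrm{poly}(d, B, \log(r'/r), 1/\eta)$.
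\end{fact}

\section{Pricing for Linear Classes} \label{sec:linear}

We present the algorithm first, then the lower bound, and then apply both to norm balls.

\subsection{An Efficient Algorithm}

We start with an overview. Following~\cite{KL03, LPS21}, we use one \emph{level} for each scale $\gamma_k$, and we price at a low quantile. Level $k$ holds a log-concave weight function on the parameters $\theta$, and it proposes a price just below the $\gamma_k$-quantile of $\ip{x_t}{\theta}$. If this price is rejected, the total weight shrinks by a factor of about $\gamma_k$. The weight near the true parameter is at least $\gamma_k^{O(d)}$, so each level can afford $O(d)$ rejections.

The difficulty is in paying for sales. In~\cite{LPS21}, the loss of a sale is bounded by the width, in direction $x_t$, of the set of consistent parameters. Volume, however, reacts to the standard deviation in that direction, which can be about $d$ times smaller than the width. They compensate by dividing every scale by $d$. Even the coarsest level then has to shrink its volume by $d^{-\Theta(d)}$, and this is the source of the term $d \log d$.

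We do not bound the loss of an individual sale by a width. If the parameter were $\theta$, this loss would be $\ip{x_t}{\theta} - p_t$, which is affine in $\theta$. We can therefore \emph{tilt} a weight function by the exponential of this loss and keep it log-concave. The weight near the true parameter then grows with the actual loss, even though that loss is never observed. A tilt can also increase the total weight, and this increase has to be paid for. Here Lemma~\ref{lem:tail} provides a dichotomy. Either level $k$ is \emph{wide}, and a sale removes an $\Omega(\gamma_k)$ fraction of its weight, or it is \emph{narrow}, and a tilt costs only $O(\gamma_k^4)$. After a sale, we cut the coarsest wide level and tilt the narrow level just before it. Since $\gamma_{k+1} = \gamma_k^2$, the cut pays for the tilt.

Finally, our cuts penalize a violated constraint by a Lipschitz amount, instead of setting the weight to zero. A parameter then keeps its weight if it is close to the truth \emph{on average} over the contexts that occurred. This is what lets Lemma~\ref{lem:mv} replace $d$ by the fat-shattering dimension.

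The details are in Algorithm~\ref{alg:main}. Densities and volumes are with respect to Lebesgue measure on the affine hull of $Q$, or on a translate of it. The requirements on $a_k$ and on the labels can always be met, and they leave room for sampling error.

\begin{algorithm}[t]
\caption{Contextual Pricing for Linear Classes.} \label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} Compact convex set $K$, point $v_0 \in K$, integer $L \ge 3$.
\STATE $D \gets K - K$ and $Q \gets v_0 + 2D$.
\STATE For $k = 3, \ldots, L$: set $b_k \gets \ln (1/\gamma_k)$, and $W_k(\theta) \gets 1$ for all $\theta \in Q$.
\FOR{$t = 1, \ldots, T$}
  \FOR{$k = 3, \ldots, L$}
    \STATE Let $U_k = \ip{x_t}{\theta}$, where $\theta \in Q$ has density proportional to $W_k$.
    \STATE Choose $a_k$ with $\Pr[U_k \le a_k] \ge \gamma_k$ and $\Pr[U_k < a_k] \le 2\gamma_k$.
    \STATE Label level $k$ as \emph{wide} or \emph{narrow}, so that $\Pr[U_k \le a_k - 2\gamma_k^5]$ is at least $\gamma_k/4$ if it is wide, and at most $\gamma_k/2$ if it is narrow.
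  \ENDFOR
  \STATE Post $p_t \gets \max_k \, (a_k - \gamma_k^5)$.
  \IF{the item is not sold}
    \STATE Let $k$ be a level that attains the maximum.
    \STATE $W_k(\theta) \gets W_k(\theta) \cdot \exp\big(-(\ip{x_t}{\theta} - p_t)_+ / \gamma_k^6\big)$. \hfill \{Rejection cut\}
  \ELSE
    \STATE Let $j$ be the smallest wide level, or $L + 1$ if there is none.
    \IF{$j \le L$}
      \STATE $W_j(\theta) \gets W_j(\theta) \cdot \exp\big(-(p_t - \ip{x_t}{\theta})_+ / \gamma_j^6\big)$. \hfill \{Sale cut\}
    \ENDIF
    \IF{$j > 3$}
      \STATE $W_{j-1}(\theta) \gets W_{j-1}(\theta) \cdot \exp\big(b_{j-1} (\ip{x_t}{\theta} - p_t)\big)$. \hfill \{Tilt\}
    \ENDIF
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We analyze the algorithm in a slightly more general setting, which Section~\ref{sec:general} will need.

\begin{lemma} \label{lem:main}
There is a universal integer $\kappa \ge 4$ for which the following holds. Let $K \subseteq \R^d$ be compact and convex, with $|\ip{x}{\theta}| \le 2$ for all $x \in \cX$ and $\theta \in K$. Suppose that $u_t \in [-1, 1]$, and that some $v \in K$ satisfies $|u_t - \ip{x_t}{v}| \le \gamma_L^8$ for all $t$. Then the regret of Algorithm~\ref{alg:main} is
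\[
O\Big(d + \gamma_L^4 T + \sum_{k=0}^{L + \kappa} \fat_K(\gamma_k)\Big).
\]
\end{lemma}

\begin{proof}
Every update multiplies a weight function by a positive log-concave function, so each $W_k$ remains log-concave. At level $k$, let $N_k$, $S_k$, and $M_k$ be the numbers of rejection cuts, sale cuts, and tilts. Let $\Lambda_k \ge 0$ be the total loss of the rounds in which level $k$ is tilted. By construction,
\begin{equation} \label{eq:counts}
M_k = S_{k+1} \quad \text{for } 3 \le k < L, \qquad \text{and} \qquad M_L \le T.
\end{equation}
Since $|\ip{x}{\theta}| \le 10$ on $Q$, we have $p_t \ge -11$, so no round loses more than $12$. A rejection loses at most $1$, and every sale causes either a tilt or a cut at level $3$. Hence
\begin{equation} \label{eq:decomposition}
\sum_t \ell_t \le \sum_{k=3}^L (\Lambda_k + N_k) + 12 S_3.
\end{equation}
Fix a level $k$, and write $\gamma = \gamma_k \le 2^{-8}$ and $b = b_k = 2^k \ln 2$. We bound the total weight $Z := \frac{1}{\vol(Q)} \int_Q W_k$ from above and from below. Initially $Z = 1$.

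\paragraph{Upper Bound on the Weight.}
Each update multiplies $Z$ by the expectation of the update factor under the current density.
\begin{itemize}
\item In a rejection cut, $p_t = a_k - \gamma^5$. The factor is at most $1$ everywhere, and at most $e^{-1/\gamma} \le \gamma$ when $U_k \ge a_k$. Its expectation is at most $2\gamma + \gamma = 3\gamma$.
\item In a sale cut, $p_t \ge a_k - \gamma^5$. The factor is at most $1$ everywhere, and at most $e^{-1/\gamma} \le 1/2$ when $U_k \le a_k - 2\gamma^5$. The level is wide, so the expectation is at most $1 - \gamma/8$.
\item In a tilt, the level is narrow, so $\Pr[a_k - 2\gamma^5 < U_k \le a_k] \ge \gamma/2$. Since $8 b \gamma^4 \le 1$, Lemma~\ref{lem:tail} applies with $\Delta = 2\gamma^5$ and $\eta = \gamma/2$. Using $p_t \ge a_k - \gamma^5$, we get
$\E[e^{b(U_k - p_t)}] \le e^{b\gamma^5 + 8b\gamma^4} \le e^{9b\gamma^4}$.
\end{itemize}
After the last round, therefore,
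\begin{equation} \label{eq:Z-upper}
\ln Z \le -(b - \ln 3) N_k - \frac{\gamma}{8} S_k + 9 b \gamma^4 M_k.
\end{equation}

\paragraph{Lower Bound on the Weight.}
Let $\mathcal{C}$ be the set of the $n = N_k + S_k$ rounds in which level $k$ is cut. Define the seminorm
$\|h\| := \big(\frac1n \sum_{t \in \mathcal{C}} \ip{x_t}{h}^2\big)^{1/2}$, which we take to be zero if $n = 0$, and let
\[
H := \{h \in D : \|h\| \le \gamma^8\}.
\]
This set is symmetric about the origin. Since $v - v_0 \in D$, we have $v + H \subseteq Q$.

Consider $\theta = v + h$ with $h \in H$. We have $u_t < p_t$ in a rejection cut and $u_t \ge p_t$ in a sale cut. In both cases, the positive part in the update is at most $|\ip{x_t}{\theta} - u_t| \le \gamma^8 + |\ip{x_t}{h}|$. By the Cauchy--Schwarz inequality, these quantities sum to at most $2n\gamma^8$ over $\mathcal{C}$. The cuts together thus multiply $W_k(\theta)$ by at least $e^{-2n\gamma^2}$.

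A tilt in round $t$ multiplies $W_k(\theta)$ by at least $\exp(b(\ell_t - \gamma^8 + \ip{x_t}{h}))$. If $g$ is the sum of the contexts of the rounds in which level $k$ is tilted, it follows that
\[
W_k(v + h) \ge \exp\big(b\Lambda_k - b\gamma^8 M_k - 2n\gamma^2\big) \cdot e^{b \ip{g}{h}}.
\]
By symmetry and Jensen's inequality, the average of $e^{b\ip{g}{h}}$ over $H$ is at least $1$. With $E_k := \ln (\vol(Q) / \vol(H))$, we obtain
\begin{equation} \label{eq:Z-lower}
\ln Z \ge b\Lambda_k - b\gamma^8 M_k - 2\gamma^2 (N_k + S_k) - E_k.
\end{equation}

\paragraph{Volume Estimate.}
Apply Lemma~\ref{lem:mv} to the class given by $K/2$, with $\eps = \gamma^8/4$ and with $\nu$ the empirical distribution of $(x_t)_{t \in \mathcal{C}}$. It shows that $K$ is covered by $\mathcal{N}$ balls of radius $\gamma^8/2$ in $\|\cdot\|$, where
\[
\ln \mathcal{N} \le C_0 \fat_K(c_0 \gamma^8/2) \cdot \ln (8/\gamma^8) \le 9 C_0 \, b \cdot \fat_K(\gamma_{k + \kappa}).
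\]
(If $n = 0$, one ball suffices.) Here $\kappa \ge 4$ is any integer with $2^{8 - 2^\kappa} \le c_0/2$, which ensures that $\gamma_{k+\kappa} = \gamma^{2^\kappa} \le c_0\gamma^8/2$.

It follows that $D$ is covered by $\mathcal{N}^2$ balls of radius $\gamma^8$. One of them meets $D$ in a set $A$ of volume at least $\vol(D)/\mathcal{N}^2$. For any $a \in A$, the set $(A - a)/2$ is contained in $H$, because $D$ is symmetric and convex. Thus $\vol(H) \ge 2^{-d} \vol(D) / \mathcal{N}^2$. Since $\vol(Q) \le 2^d \vol(D)$,
\begin{equation} \label{eq:volume}
\frac{E_k}{b_k} \le \frac{d \ln 4 + 2 \ln \mathcal{N}}{b_k} \le \frac{2d}{2^k} + 18 C_0 \fat_K(\gamma_{k+\kappa}).
\end{equation}

\paragraph{Regret Analysis.}
As $\gamma \le 2^{-8}$, we have $b - \ln 3 - 2\gamma^2 \ge b/2$ and $\gamma/8 - 2\gamma^2 \ge \gamma/16$. Comparing \eqref{eq:Z-upper} with \eqref{eq:Z-lower} and dividing by $b$ gives
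\begin{equation} \label{eq:level}
\Lambda_k + \frac{N_k}{2} + \frac{\gamma_k}{16 b_k} S_k \le \frac{E_k}{b_k} + 10 \gamma_k^4 M_k.
\end{equation}
For $k \ge 3$ we also have $320 \, b_k \gamma_k^2 \le 1$, and hence
\[
10\gamma_k^4 \le \frac{\gamma_k^2}{32 b_k} = \frac{\gamma_{k+1}}{16 b_{k+1}}.
\]
By \eqref{eq:counts}, the last term of \eqref{eq:level} at a level $k < L$ is therefore at most the term with $S_{k+1}$ at the next level. Summing \eqref{eq:level} over all levels and using \eqref{eq:volume}, we get
\[
\sum_{k=3}^L \Big(\Lambda_k + \frac{N_k}{2}\Big) + \frac{\gamma_3}{16 b_3} S_3
\le \frac{d}{2} + 18 C_0 \sum_{k=3}^L \fat_K(\gamma_{k+\kappa}) + 10 \gamma_L^4 T.
\]
Since $\gamma_3 / (16 b_3)$ is a universal constant, the lemma follows from \eqref{eq:decomposition}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:main} with the smallest $L \ge 3$ such that $\gamma_L < d/T$. Then $\gamma_L^4 T \le d$. The sum in Lemma~\ref{lem:main} has at most $\kappa + 4$ terms that do not appear in $\Gamma_{\cF}(T/d)$, and each is at most $d$ by Observation~\ref{obs:cube}. This proves the regret bound. With exact probabilities, the algorithm is deterministic.

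\paragraph{Running Time.}
Our choice of $L$ satisfies $1/\gamma_L \le \max\{2^8, T^2\}$. Each $\ln W_k$ is thus an explicit concave function that is bounded by $\mathrm{poly}(T)$ in absolute value, and Fact~\ref{fact:sampling} applies. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\mathrm{poly}(T)$ samples of accuracy $1/\mathrm{poly}(T)$ estimate the distribution function of $U_k$ uniformly within $\gamma_k/8$, except with probability $1/(LT^2)$.

Take $a_k$ to be the empirical $(3\gamma_k/2)$-quantile. Call the level wide if the empirical probability of $U_k \le a_k - 2\gamma_k^5$ is at least $3\gamma_k/8$. With probability at least $1 - 1/T$, these choices meet the requirements of the algorithm in all rounds. Otherwise the regret is at most $12T$, which adds $O(1)$ in expectation.
\end{proof}

\subsection{A Matching Lower Bound}

In this subsection, $\cF$ is any convex class with values in $[\beta, 1]$. Losses are then nonnegative, so an instance with fewer than $T$ rounds can be padded arbitrarily. We fix the sequence of contexts and draw $f$ at random. By conditioning on the seller's coins, we may assume that she is deterministic. We first consider a single scale.

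\begin{lemma} \label{lem:one-scale}
For every $\gamma \in (0, 1]$, we have $R_T(\cF) \ge \frac{\beta}{4} \min\{\fat_{\cF}(\gamma), \gamma T\}$.
\end{lemma}

\begin{proof}
Take $m = \min\{\fat_{\cF}(\gamma), T\}$ shattered contexts $z_1, \ldots, z_m$ with thresholds $s_i$; we may assume $m \ge 1$. Draw $\xi \in \{0, 1\}^m$ uniformly, and use Observation~\ref{obs:cube} to choose $f$ with $f(z_i) = s_i + \gamma \xi_i$. Show each $z_i$ in turn, for a block of $n = \lfloor T/m \rfloor \ge T/(2m)$ rounds.

The history before block $i$ is independent of $\xi_i$. Given that history, consider the prices that the seller would post in the block if all were accepted. If one of them exceeds $s_i$, she loses at least $\beta$ when $\xi_i = 0$. If none does, she loses at least $n\gamma$ when $\xi_i = 1$. The expected regret is therefore at least $\frac{m}{2} \min\{\beta, n\gamma\} \ge \frac{\beta}{4} \min\{m, \gamma T\}$.
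\end{proof}

To add up the scales, we run one phase per scale, as in~\cite{KL03}. In a general class the phases interact, because prices in one phase can reveal the unknowns of another. We handle this by counting all the information that the seller has received. A rejection in phase $j$ reveals $O(2^j)$ bits, whereas pricing one context well in phase $k$ requires $\Omega(2^k)$ bits.

\begin{lemma} \label{lem:all-scales}
For every integer $m \ge 1$, we have
$R_T(\cF) \ge \frac{\beta}{27} \sum_{k \ge 0 :\, 1/\gamma_k \le T/m} \min\{m, \fat_{\cF}(\gamma_k)\}$.
\end{lemma}

\begin{proof}
Let $m_k := \min\{m, \fat_{\cF}(\gamma_k)\}$. We may assume that the sum is nonempty; let $k^*$ be its largest index. Since $\gamma_{k^*} T \ge m$, Lemma~\ref{lem:one-scale} gives $m_k \le m_{k^*} \le 4 R_T(\cF)/\beta$ for all $k \le k^*$. This takes care of the last four terms. It remains to show that $\sum_{k=0}^{J} m_k \le 11 R_T(\cF)/\beta$ when $J := k^* - 4 \ge 0$.

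\paragraph{The Instance.}
For each $k \le J$, take $\gamma_k$-shattered contexts $z_{k,1}, \ldots, z_{k,m_k}$ with thresholds $s_{k,i}$. Draw all $\xi_{k,i} \in [\gamma_k^{-6}]$ independently and uniformly. By Observation~\ref{obs:cube}, there is $f_k \in \cF$, depending only on $\xi_k := (\xi_{k,i})_i$, with $f_k(z_{k,i}) = s_{k,i} + \gamma_k^7 \xi_{k,i}$. Fix any $f_\circ \in \cF$. Since $\sum_k \gamma_k < 1$, the function
\[
f := \Big(1 - \sum_{k=0}^J \gamma_k\Big) f_\circ + \sum_{k=0}^J \gamma_k f_k
\]
belongs to $\cF$. With $n_k := \gamma_k^{-8}$, we have $f(z_{k,i}) = c_{k,i} + \xi_{k,i}/n_k$, where $c_{k,i}$ depends only on $\xi_{-k} := (\xi_j)_{j \ne k}$.

In phase $k = 0, \ldots, J$, show each $z_{k,i}$ for a block of $n_k$ rounds. This takes at most $2m n_J \le m n_J^2 = m/\gamma_{k^*} \le T$ rounds in total. Let $Y_k$ be the string of feedback bits of phase $k$, and let $r_k$ be the expected loss in that phase. Below, $\mathsf{H}$ denotes entropy in bits.

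\paragraph{Information Received.}
The expected number of rejections in phase $j$ is at most $r_j/\beta$. Consider the distribution that gives a string with $N$ rejections the probability $n_j^{-N} (1 + 1/n_j)^{-m_j n_j}$. Entropy is at most cross-entropy, so
\begin{equation} \label{eq:received}
\mathsf{H}(Y_j) \le \frac{r_j}{\beta} \log n_j + m_j n_j \log (1 + 1/n_j) \le 8 \cdot 2^j \cdot \frac{r_j}{\beta} + \frac{3 m_j}{2}.
\end{equation}

\paragraph{Information Required.}
Let $\hat\xi_{k,i}$ be the smallest $y \in [\gamma_k^{-6}]$ such that $c_{k,i} + y/n_k$ is at least every accepted price in block $(k, i)$. This is a function of $Y_0, \ldots, Y_k$ and $\xi_{-k}$, and it is at most $\xi_{k,i}$. If $\hat\xi_{k,i} \ne \xi_{k,i}$, then every sale in the block loses at least $1/n_k$. Every rejection loses at least $\beta$, so in this case the block loses at least $\beta$. Hence $\sum_i \Pr[\hat\xi_{k,i} \ne \xi_{k,i}] \le r_k/\beta$. By the chain rule and Fano's inequality,
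\begin{align*}
6 \cdot 2^k m_k = \mathsf{H}(\xi_k \mid \xi_{-k})
&\le \sum_{j \le k} \mathsf{H}(Y_j) + \sum_i \mathsf{H}(\xi_{k,i} \mid Y_0, \ldots, Y_k, \xi_{-k}) \\
&\le \sum_{j \le k} \mathsf{H}(Y_j) + m_k + 6 \cdot 2^k \cdot \frac{r_k}{\beta}.
\end{align*}
Divide by $6 \cdot 2^k$ and sum over $k \le J$. Using \eqref{eq:received} and $\sum_{k \ge j} 2^{-k} \le 2 \cdot 2^{-j}$, we get
\[
\sum_{k=0}^J m_k \le \Big(\frac12 + \frac16\Big) \sum_{k=0}^J m_k + \Big(\frac83 + 1\Big) \sum_{k=0}^J \frac{r_k}{\beta}.
\]
Thus $\sum_k m_k \le \frac{11}{\beta} \sum_k r_k$, as required.
\end{proof}

Theorem~\ref{thm:lower} is the case $m = d$, since $\fat_{\cF}(\gamma) \le d$ for a linear class.

\subsection{Tight Rates for Norm Balls}

For short horizons we use a perceptron that takes a much larger step after a rejection than after a sale. Its analysis is in Appendix~\ref{app:perceptron}.

\begin{lemma} \label{lem:perceptron}
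In the setting of Theorem~\ref{thm:balls}, $R_T(\cF) \le 6 T^{\alpha/(\alpha+1)}$ for all $d$ and $T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Write $w := \log (2 d^{1/\alpha}) \ge 1$ and, when $T \ge d^{1 + 1/\alpha}$, $\lambda := \log (T/d) / w$.

\paragraph{Upper Bound.}
Lemma~\ref{lem:perceptron} covers $T \le d^{1 + 1/\alpha}$. For larger $T$, by Theorem~\ref{thm:upper} it suffices to show that $\Gamma_{\cF}(T/d) = O(d \log (2 + \lambda))$. For $\alpha = \infty$, this follows from $\fat_{\cF} \le d$.

For $\alpha < \infty$, we use the standard estimate $\fat_{\cF}(\gamma) \le (2/\gamma)^\alpha$~\cite{Gurvits01}. Indeed, if $x_1, \ldots, x_m$ are $\gamma$-shattered and $\sigma_1, \ldots, \sigma_m$ are uniform signs, then, because $\alpha' \le 2$,
\[
\frac{\gamma m}{2} \le \E \Big\|\sum_i \sigma_i x_i\Big\|_{\alpha'} \le \Big(\sum_{j=1}^d \Big(\sum_i x_{ij}^2\Big)^{\alpha'/2}\Big)^{1/\alpha'} \le m^{1/\alpha'}.
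\]
The numbers $(2/\gamma_k)^\alpha$ grow by a factor of at least $4$ with each $k$, so those below $d$ sum to $O(d)$. Any other index of $\Gamma_{\cF}(T/d)$ satisfies $w \le 2^k + 2$, and hence $w/3 \le 2^k \le \lambda w$. There are $O(\log (2 + \lambda))$ such indices, and each contributes at most $d$.

\paragraph{Lower Bound.}
For $m \in [d - 1]$, restrict the contexts to $(e_i + e_d)/2$ with $i \in [m]$. Restrict the parameters to
\[
\Big[0, \tfrac12 m^{-1/\alpha}\Big]^m \times \{0\}^{d - 1 - m} \times \big\{\tfrac12\big\} \subseteq K.
\]
The resulting linear class has values in $[1/4, 1]$, and it $(m^{-1/\alpha}/4)$-shatters its $m$ contexts.

Let $s := \min\{d, T^{\alpha/(\alpha+1)}\}$ and $m := \min\{d - 1, \lfloor s \rfloor\}$. Then $m \ge s/2$ and $m^{-1/\alpha} T \ge s$, so Lemma~\ref{lem:one-scale} gives $R_T(\cF) = \Omega(s)$. This settles the case $T \le d^{1 + 1/\alpha}$.

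For larger $T$, we have $m = d - 1$ and $R_T(\cF) = \Omega(d)$. Moreover, at least $\log \lambda - 2$ indices $k$ satisfy $2w \le 2^k \le \lambda w$, and each of them has $d/T \le \gamma_k \le m^{-1/\alpha}/4$. Theorem~\ref{thm:lower} gives $R_T(\cF) \ge (d - 1)(\log \lambda - 2)/108$. The two bounds together are $\Omega(d \log (2 + \lambda))$.
\end{proof}

\section{Pricing for General Convex Classes} \label{sec:general}

We now let $\cX$ be an arbitrary set and $\cF$ an arbitrary convex class.

\subsection{An Algorithm}

We reduce to the linear case. The next lemma says that a convex class with small fat-shattering dimension is uniformly close to a linear class of about the same dimension. It is proved in Appendix~\ref{app:linearize}.

\begin{lemma} \label{lem:linearize}
Let $\cF$ be convex, let $n := \fat_{\cF}(\delta) < \infty$, and let $\eps := 2(n+1)(n+2)\delta$. There are $d \le n + 1$, a map $\varphi : \cX \to \R^d$, and a compact convex set $K \subseteq \R^d$ with the following property. Each $f \in \cF$ is within $\eps$ of $\ip{\varphi(\cdot)}{v}$ in the supremum norm for some $v \in K$, and each such function with $v \in K$ is within $\eps$ of some $f \in \cF$.
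\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
Always posting the price $0$ has regret at most $T$, so we may assume $T \ge 2$. Let $L \ge 3$ be the smallest integer with $\gamma_L \le 1/T$; then $1/\gamma_L \le T^8$. Put
\[
\delta := \gamma_{L + \kappa + 2} = \gamma_{L+\kappa}^4, \qquad n := \fat_{\cF}(\delta), \qquad C := 2^{\kappa + 5}.
\]
Since $1/\delta \le T^C$, we have $n \le \Gamma_{\cF}(T^C)$. If $n \ge T$, there is nothing left to prove.

Otherwise, apply Lemma~\ref{lem:linearize}. Its error satisfies $\eps \le 3T^2 \gamma_{L+\kappa}^4 \le \gamma_{L+\kappa}/4 \le \gamma_L^8$. Run Algorithm~\ref{alg:main} on $K$ with the contexts $\varphi(x_t)$; the assumptions of Lemma~\ref{lem:main} hold. For $k \le L + \kappa$, we have $\gamma_k - 2\eps \ge \gamma_k/2 \ge \gamma_{k+1}$, and so $\fat_K(\gamma_k) \le \fat_{\cF}(\gamma_{k+1})$. The regret is therefore
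\[
O\Big(n + 1 + \gamma_L^4 T + \sum_{k=0}^{L+\kappa} \fat_{\cF}(\gamma_{k+1})\Big) = O\big(1 + \Gamma_{\cF}(T^C)\big). \qedhere
\]
\end{proof}

\subsection{A Lower Bound}

Lemma~\ref{lem:all-scales} did not use linearity. Apply it with $m = \lfloor \sqrt{T} \rfloor$. Its sum then includes every index of $\Gamma_{\cF}(\sqrt{T})$, so it is at least $\min\{m, \Gamma_{\cF}(\sqrt{T})\}$. This completes the proof of Theorem~\ref{thm:general}.

\subsection{Examples}

\noindent{\bf A Tight Infinite-Dimensional Example.}
Let $\cX = [0, \pi]$, and let $\cF$ consist of the analytic functions $\frac12 + \sum_{i \ge 0} c_i \cos(ix)$ with $|c_i| \le 2^{-i-3}$. Their values lie in $[1/4, 3/4]$. Dropping the terms with $i \ge n$ changes a function by at most $2^{-n-2}$, so Observation~\ref{obs:cube} gives $\fat_{\cF}(2^{-n}) \le n$. Conversely, the discrete cosine transform interpolates any $y \in [-\rho, \rho]^n$ at the points $(j - \frac12)\pi/n$, $j \in [n]$, with coefficients $|c_0|, \ldots, |c_{n-1}| \le 2\rho$. Taking $\rho = 2^{-n-3}$ gives $\fat_{\cF}(2^{-n-2}) \ge n$. Hence $\Gamma_{\cF}(\tau) = \Theta(\log \tau)$ for large $\tau$, and Theorem~\ref{thm:general} yields $R_T(\cF) = \Theta(\log T)$.

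\medskip
\noindent{\bf A Non-Convex Counterexample.}
Convexity cannot be dropped, by the usual lower bound for apple tasting~\cite{HLL00}; see also~\cite{LPS21}. Take $N = \lfloor \sqrt{T} \rfloor$ contexts, of which a uniformly random one has value $1$ and the others have value $1/2$. This class has $\fat_{\cF} \le 1$, so $\Gamma_{\cF}(T^C) = O(\log\log T)$. Show the contexts in order, $N$ times each. Let $S$ be the set of contexts on which a deterministic seller would post a price above $1/2$ if all values were $1/2$. She loses at least $N/2$ if the special context is outside $S$, and at least $(j-1)/2$ if it is the $j$th element of $S$. Her expected regret is thus at least $(N-1)/4$.

\section{Additional Related Work} \label{sec:related}

The closest work to ours is that of Liu et al.~\cite{LPS21}. From it we take the idea of keeping one volume for each doubly exponential scale and pricing just below a low quantile. The scales themselves go back to~\cite{KL03}. Paes Leme, Podimata, and Schneider~\cite{PPS22} replaced the set of consistent parameters by a density. For the symmetric loss, they reweight a log-concave density by an affine function of $\ip{x_t}{\theta}$, so that the true parameter gains weight when the learner incurs loss. Our tilt is an exponential form of their update. The new ingredients are the dichotomy that lets a cut at one scale pay for a tilt at the previous scale, and the passage from volumes to the fat-shattering dimension. Running exponential weights at several scales, each with its own rate, is also the basis of algorithmic chaining~\cite{CGGG17}.

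For the symmetric loss on the Euclidean ball, the bound $O(d \log d)$ of~\cite{LPS21} has since been improved to the optimal $\Theta(\sqrt{d})$; see Cosson et al.~\cite{CFGLPR26}. Such a bound does not control the number of lost sales, since a tiny overestimate has a tiny symmetric loss.

For the pricing loss, Amin et al.~\cite{ARS14} obtained regret $\tilde{O}(T^{2/3})$ with i.i.d.\ contexts, and Mao et al.~\cite{MPS18} treated Lipschitz valuations. Another line of work allows some of the feedback to be corrupted~\cite{KLPS21, PPS22, CS26}. We do not consider corruptions here.

\section{Conclusions} \label{sec:conclusions}

We determined the minimax regret of contextual pricing up to a constant factor for the Euclidean ball and the cube, for all $d \ge 2$ and all $T$. For every linear class with values bounded away from zero, we did so up to an additive $O(d)$. Our bounds do not settle the case of a general class whose regret is much smaller than its dimension, and they do not give the exponent for infinite-dimensional classes with polynomial regret. It would be interesting to know whether the sequential fat-shattering dimension characterizes these cases. Our algorithm also relies on sampling from log-concave densities, and its running time is a large polynomial. We do not know whether the optimal regret can be attained in $O(d^2)$ time per round.

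\appendix

\section{A Dimension-Free Algorithm: Proof of Lemma~\ref{lem:perceptron}} \label{app:perceptron}

The algorithm is a variant of the $p$-norm perceptron~\cite{GLS01}.

\begin{proof}[Proof of Lemma~\ref{lem:perceptron}]
For $\alpha = \infty$, post the price $0$. Otherwise $\alpha' \in (1, 2]$, and we let $\psi(w) := \|w\|_{\alpha'}^{\alpha'}/\alpha'$. The map $a \mapsto \mathrm{sign}(a) |a|^{\alpha' - 1}$ is H\"older continuous with exponent $\alpha' - 1$ and constant $2$. Hence, for all $c \in \R$ and $x \in \cX$,
\begin{equation} \label{eq:smooth}
\psi(w + cx) \le \psi(w) + c \ip{x}{\nabla\psi(w)} + 2|c|^{\alpha'}.
\end{equation}
Let $\gamma := T^{-1/(\alpha+1)}$, and start from $w = 0$. In round $t$, compute $y_t := \ip{x_t}{\nabla\psi(w)}$ and post $p_t := y_t - 3\gamma$. Then replace $w$ by $w + c x_t$, where $c = -\gamma^{\alpha - 1}$ after a rejection and $c = \gamma^\alpha$ after a sale.

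Let $v$ be the true parameter. The potential $\Phi := \psi(w) - \ip{w}{v}$ starts at $0$, and Young's inequality gives $\Phi \ge -1$ throughout. By \eqref{eq:smooth}, round $t$ increases it by at most $c(y_t - u_t) + 2|c|^{\alpha'}$.
\begin{itemize}
\item After a rejection, $y_t - u_t > 3\gamma$ and $|c|^{\alpha'} = \gamma^\alpha$. The increase is at most $-\gamma^\alpha \le -\gamma^\alpha \ell_t$.
\item After a sale, $y_t - u_t = 3\gamma - \ell_t$ and $|c|^{\alpha'} = \gamma^{\alpha + \alpha'} \le \gamma^{\alpha + 1}$. The increase is at most $\gamma^\alpha (5\gamma - \ell_t)$.
\end{itemize}
Summing over the rounds gives $\sum_t \ell_t \le \gamma^{-\alpha} + 5\gamma T = 6T^{\alpha/(\alpha+1)}$.
\end{proof}

\section{Approximation by a Linear Class: Proof of Lemma~\ref{lem:linearize}} \label{app:linearize}

We use the classical method of interpolating at a submatrix of nearly maximal determinant (see, e.g.,~\cite{GT01}).

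\begin{proof}[Proof of Lemma~\ref{lem:linearize}]
Given $f_0, \ldots, f_r \in \cF$ and $z_1, \ldots, z_r \in \cX$, let $A$ be the $(r+1) \times (r+1)$ matrix whose $i$th column is $(1, f_i(z_1), \ldots, f_i(z_r))$. Rows and columns are indexed from $0$. Let $V_r < \infty$ be the supremum of $|\det A|$ over all such choices; in particular, $V_0 = 1$.

\paragraph{Large Determinants Imply Shattering.}
Suppose that $r \ge 1$ and $V_{r-1}, V_r > 0$, and choose $A$ with $|\det A| \ge V_r/2$. Deleting a row $j \ge 1$ and any column from $A$ leaves a matrix of the same form. The cofactor formula therefore gives $|(A^{-1})_{ij}| \le 2V_{r-1}/V_r$ for all $j \ge 1$. Let
\[
\rho := \frac{V_r}{2r(r+1)V_{r-1}}.
\]
For $y \in \{-\rho, \rho\}^r$, the vector $\omega := \frac{1}{r+1}\mathbf{1} + A^{-1}(0, y)$ has nonnegative entries. They sum to $1$, because row $0$ of $A$ consists of ones. So $\sum_i \omega_i f_i \in \cF$, and its value at $z_j$ is $\frac{1}{r+1}\sum_i f_i(z_j) + y_j$. This shows that $z_1, \ldots, z_r$ are $2\rho$-shattered.

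If $V_{r+1} \ge (r+1)(r+2)\delta V_r$ held for all $0 \le r \le n$, then $n + 1$ contexts would be $\delta$-shattered, contrary to the definition of $n$. Let $r \le n$ be the first index at which this inequality fails. Then $V_r > 0$ and $2V_{r+1}/V_r < \eps$.

\paragraph{Interpolation.}
For this $r$, choose $A$ with $|\det A| \ge V_r/2$. Let $d := r + 1$ and
\[
\varphi(x) := (f_0(x), \ldots, f_r(x)), \qquad v(f) := A^{-1} (1, f(z_1), \ldots, f(z_r)).
\]
The map $v$ is affine, and Cramer's rule gives $\|v(f)\|_\infty \le 2$ for $f \in \cF$. So the closure $K$ of $v(\cF)$ is compact and convex.

Extend $A$ by a column for $f \in \cF$ and a row for $x \in \cX$. By the Schur complement formula, the new matrix has determinant $\det A \cdot (f(x) - \ip{\varphi(x)}{v(f)})$. Therefore
\[
\sup_{x \in \cX} |f(x) - \ip{\varphi(x)}{v(f)}| \le \frac{2V_{r+1}}{V_r} < \eps.
\]
This proves the first claim, and it proves the second for all $v \in v(\cF)$. Since $\varphi$ is bounded and the last inequality is strict, the second claim extends to the closure $K$.
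\end{proof}

\end{document}
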